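\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimating Confusion Matrices Without Labeled Data:\\ Four Correct Votes Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several classifiers, independent given the true class, label instances from $K$ classes, and no true label is ever seen. Can their confusion matrices be recovered? Known worst-case guarantees either impose a full-rank condition, or require $2K-1$ classifiers and a sample size exponential in $K$. We show that modest accuracy removes the need for both. The model is identifiable whenever every class receives, in expectation, four correct votes from classifiers that respond to it differently than to any other class. This holds for every $K$ and every pattern of wrong votes, and the constant four is optimal. For such classifiers with accuracy above $1/(r+1)$ on each class, the exact number needed is $4r-1$. Our main result is that with eight more classifiers, the confusion matrices can be estimated with time and sample size polynomial in $K$, for every fixed $r$, even if all of them are singular. The algorithm is spectral. Its analysis rests on a quantitative matroid partition theorem, which we prove using stable polynomials.
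\end{abstract}

\section{Introduction}

Consider $m$ classifiers, each of which assigns one of $K$ labels to every instance in a large unlabeled data set. In the model of \citet{DS}, their errors are independent given the true class, and each classifier is described by an unknown $K\times K$ confusion matrix. These matrices tell us how accurate the classifiers are and how best to combine them. We ask two questions: (i) how many classifiers are needed for their predictions to determine the confusion matrices; and (ii) with about that many classifiers, can the matrices be estimated efficiently when $K$ is large.

For two classes, \citet{JNK} answered both. Three classifiers that are better than random suffice, and a simple spectral method recovers their sensitivities, their specificities and the class imbalance. For $K>2$, they proved that the first two moments of binary reductions do not determine the confusion matrices, and pointed to tensor methods instead.

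Tensor methods, however, need a full-rank condition. For two classes, a classifier that is better than random has an invertible confusion matrix. For more classes, invertibility is guaranteed if the classifier is right more than half of the time on every class, but not otherwise. For example, suppose that on class $k$ a classifier answers $k$, $k+1$ and $k+3$ with probabilities $0.4$, $0.3$ and $0.3$, where answers above $K$ are replaced by $k$. The correct answer is always the most likely one. Yet the confusion matrix has a singular value that is exponentially small in $K$.\footnote{The polynomial $0.4+0.3z+0.3z^3$ has a root $z_0\in(-1,0)$. The vector $(z_0,z_0^2,\ldots,z_0^K)$ is orthogonal to the first $K-3$ columns, and its inner products with the other three are at most $|z_0|^{K-2}$ in absolute value.} Without a rank condition, the known general guarantees call for $2K-1$ classifiers and exponentially many instances \citep{TMM,GJMRS}. Both requirements are necessary for unrestricted models.

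In this paper we show that the number of classifiers needed is governed by the expected number of \emph{correct votes} per instance, and not by the number of classes. In Sec.~\ref{sec:ident} we prove that four correct votes determine the model, and that no smaller constant does. For classifiers with distinct columns and accuracy above $1/(r+1)$ on every class, we find that exactly $4r-1$ are needed. Thus three classifiers suffice above accuracy $1/2$, seven above $1/3$, and eleven above $1/4$, whatever the value of $K$.

Identifiability alone leaves open whether exponentially many instances are needed. Sec.~\ref{sec:est} contains our main result, which shows that they are not. We prove that a group of classifiers that casts more than two correct votes behaves like a single classifier whose confusion matrix has condition number polynomial in $K$. Two such groups and one further classifier yield a polynomial time estimator, and an ensemble learner whose error approaches that of the optimal rule. For accuracy above $1/(r+1)$, this takes $4r+7$ classifiers. Hence the thresholds for identifiability and for efficient estimation differ by at most eight classifiers, at every level of accuracy.

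\paragraph{Related Work}
Three classifiers with invertible confusion matrices determine the model, by the theorem of \citet{Kruskal}; see \citet{AMR,LCZ}. The efficient estimators of \citet{AGHKT}, \citet{JO} and \citet{ZCZJ} assume a full-rank condition, for individual classifiers or for groups of them. \citet{IFKH} use only pairs of classifiers, under geometric conditions that also imply full rank. Merging several variables to increase the rank is standard. It succeeds for generic parameters \citep{AMR} and for randomly perturbed ones \citep{BCMV}. We show that it succeeds for \emph{all} sufficiently accurate classifiers.

The extensions of Kruskal's theorem to many variables \citep{SB} and to noisy data \citep{BCV} depend on Kruskal ranks. In our setting these may all equal two, and one is back to $2K-1$ classifiers. Our identifiability result instead uses the stronger uniqueness theorem of \citet{LP}. What is new there is its link to accuracy, and the sharp thresholds. That theorem provides neither an algorithm nor an error bound.

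The closest quantitative work is by \citet{GJMRS}. They identify a mixture of $K$ product distributions from $2K-1$ variables with separation $\zeta$, using $(1/\zeta)^{O(K)}$ samples and time. Like them, we bound a condition number by constructing dual vectors of product form. With a bounded number of classifiers, however, each factor must eliminate a constant fraction of all the classes at once. To achieve this we adapt three known ideas: the rescaling of vectors of \citet{Barthe} and \citet{Forster}, the barrier argument of \citet{MSS}, and the capacity inequality of \citet{Gurvits}.

Finally, \citet{JNK} proposed to estimate the diagonal entries by applying their binary method to one-vs.-all splits. In general this is inconsistent, since merging classes destroys conditional independence. Take three equally likely classes, on which every classifier answers ``1'' with probabilities $0.8$, $0.2$ and $0$. Their tensor method fits the two-point law with the same first three moments as these three values. Its atoms are Gaussian quadrature nodes, which lie strictly inside $(0,0.8)$, so the accuracy on class 1 is underestimated.

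\section{Problem Setup}\label{sec:setup}

Let $\cY=\{1,\ldots,K\}$ with $K\ge2$, and let $p_k=\Pr(Y=k)\ge p_{\min}>0$. The $i$-th classifier $f_i$ has confusion matrix $\psi^i$, with entries
\[
\psi^i_{lk}=\Pr(f_i(X)=l\mid Y=k).
\]
Its $k$-th column, denoted $\psi^i_k$, is a probability vector. We observe the predictions of the $m$ classifiers on $n$ instances, and assume that (i) the instances are i.i.d.; and (ii) the classifiers are jointly independent given $Y$. The law of the predictions on one instance is then the tensor
\begin{equation}\label{eq:P}
P=\sum_{k=1}^K p_k\,\psi^1_k\otimes\cdots\otimes\psi^m_k .
\end{equation}
We call the model \emph{identifiable} if every $K$-class model with the same $P$ is obtained from it by relabeling the classes. No accuracy assumption is placed on the competing model. The remaining choice of labels is the analogue of the sign ambiguity in the binary case, and is resolved in Sec.~\ref{sec:ensemble}.

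A classifier that always answers $k$ is perfectly accurate on class $k$, but carries no information. We therefore count only some of the correct votes. Fix $\gamma\in(0,1]$, and say that $f_i$ \emph{separates} class $k$ if
\[
\|\psi^i_k-\psi^i_l\|_1\ge\gamma\qquad\text{for all } l\ne k .
\]
Let $a_{ik}=\psi^i_{kk}$ if $f_i$ separates class $k$, and $a_{ik}=0$ otherwise. The number of \emph{correct votes} that a group $\cA$ of classifiers casts for class $k$ is
\[
N_k(\cA)=\sum_{i\in\cA}a_{ik}.
\]
We write $N_k$ when $\cA$ consists of all $m$ classifiers.

Separation is a weak requirement. A classifier separates every class if it is better than random in either of the following senses:
\begin{equation}\label{eq:btr}
\psi^i_{kk}\ge\psi^i_{lk}+\gamma\ \text{ for all }k\neq l,
\qquad\text{or}\qquad
\psi^i_{kk}\ge\psi^i_{kl}+\gamma\ \text{ for all }k\neq l .
\end{equation}
The first says that the correct answer is the most likely one. For $K=2$, the second says that the balanced accuracy is at least $(1+\gamma)/2$. In our results $\gamma$ affects the number of instances, but not the number of classifiers. In contrast, a plurality vote needs on the order of $\gamma^{-2}$ voters to decide between two frequent answers whose probabilities differ by $\gamma$.

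Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_j$ is the $j$-th largest singular value, and $C$ is an absolute constant whose value may change between statements.

\section{The number of classifiers that determine the model}\label{sec:ident}

We first take $P$ to be known exactly. Here $\gamma$ may be arbitrarily small, so separation only means that a column differs from all the others. An accurate classifier can have a singular confusion matrix. The following lemma, proven in the appendix, shows that it cannot have very low rank on any set of classes.

\begin{lemma}\label{lem:rank}
Let $S\subseteq\cY$ with $|S|\ge2$, and let $d_i(S)$ be the dimension of the span of $\{\psi^i_k:k\in S\}$.
\begin{enumerate}
\item[(a)] We have $d_i(S)\ge\sum_{k\in S}\psi^i_{kk}$ and $d_i(S)-1\ge\frac12\sum_{k\in S}a_{ik}$.
\item[(b)] Let $r\ge1$ be an integer. If $\psi^i$ has distinct columns and all its diagonal entries exceed $1/(r+1)$, then $(4r-1)(d_i(S)-1)\ge2|S|-1$.
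\end{enumerate}
\end{lemma}

We combine this with the following generalization of Kruskal's theorem.

\begin{fact}[\citealp{LP}]\label{fact:LP}
Let $m\ge3$ and $K\ge 2$, and let $x_k=x_k^1\otimes\cdots\otimes x_k^m$, $k=1,\ldots,K$, be nonzero product tensors. Suppose that for every $S\subseteq\{1,\ldots,K\}$ with $|S|\ge2$,
\[
\sum_{i=1}^m\big(\dim\operatorname{span}\{x^i_k:k\in S\}-1\big)\ge2|S|-1 .
\]
Then every expression of $\sum_kx_k$ as a sum of at most $K$ nonzero product tensors consists of $x_1,\ldots,x_K$ in some order.
\end{fact}

\begin{theorem}\label{thm:ident}
For every $K$, the model is identifiable under either of the following conditions.
\begin{enumerate}
\item[(a)] $N_k\ge4$ for every class $k$.
\item[(b)] For some integer $r\ge1$, there are $4r-1$ classifiers whose confusion matrices have distinct columns and all diagonal entries above $1/(r+1)$.
\end{enumerate}
\end{theorem}

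\begin{proof}
Summing the corresponding part of Lemma~\ref{lem:rank} over the classifiers verifies the hypothesis of Fact~\ref{fact:LP}. Hence $P$ determines the $K$ terms of Eq.~\eqref{eq:P}. The total mass of the $k$-th term is $p_k$, and its marginals are $p_k\psi^i_k$.
\end{proof}

In part (a), different classes may get their correct votes from different classifiers, and a wrong label may receive far more votes than the correct one. The next theorem, proven in the appendix, shows that both parts are sharp. This is so even for identical classifiers whose most likely answer is always correct.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $K\ge2r$ and $\theta>0$. There are two models with $m=4r-2$ identical classifiers that have the same $P$, are not relabelings of each other, and have different diagonal entries. In both, every diagonal entry exceeds $1/r-\theta$ and is the unique largest entry of its column.
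\end{theorem}

For small $\gamma$, these models have $N_k\ge(4r-2)(1/r-\theta)$, which can be arbitrarily close to four.

\section{Estimation in polynomial time}\label{sec:est}

\subsection{The condition number of a group of classifiers}\label{sec:cond}

A group $\cA$ of $s$ classifiers can be viewed as one classifier with $K^s$ possible outputs. Its confusion matrix $\Psi_\cA$ has size $K^s\times K$ and columns $\bigotimes_{i\in\cA}\psi^i_k$. The following theorem is the core of the paper.

\begin{theorem}\label{thm:cond}
Let $0<\eps\le1$, and let $\cA$ be a group of $s$ classifiers with $N_k(\cA)\ge2+\eps$ for every class $k$. Then
\[
\sigma_K(\Psi_\cA)\ge(\gamma/K)^{Cs^2/\eps^3}.
\]
\end{theorem}

The point is that the exponent does not depend on $K$. To explain the proof, let $\cA=\{1,\ldots,s\}$, and note that $s\ge3$. Fix a class $o$ and let $\Omega=\cY\setminus\{o\}$. We shall divide $\Omega$ into sets $S_1,\ldots,S_s$, and find vectors $\phi_i$ with
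\begin{equation}\label{eq:dual}
\langle\phi_i,\psi^i_o\rangle=1,\qquad\langle\phi_i,\psi^i_k\rangle=0\quad\text{for }k\in S_i .
\end{equation}
Then $\phi_1\otimes\cdots\otimes\phi_s$ is the $o$-th row of a left inverse of $\Psi_\cA$. The existence of such sets follows from Lemma~\ref{lem:rank}(a) and the matroid partition theorem \citep{EF}. That theorem, however, gives no control over the norms of the $\phi_i$. We obtain this control in three steps, whose proofs appear in the appendix.

The first step is a stable form of Lemma~\ref{lem:rank}(a). A label that attracts votes from many classes makes $\|\psi^i\|$ large, so we begin by rescaling. Let
\begin{equation}\label{eq:U}
M=\frac1s\sum_{i=1}^s\psi^i,\qquad \mu=\sum_{j\ge0}2^{-j}M^j\mathbf 1,\qquad D=\diag(\mu),\qquad U_i=D^{-1/2}\psi^iD^{1/2}.
\end{equation}
Let $u_{ik}$ be the $k$-th column of $U_i$. For $k\in\Omega$, let $v_{ik}$ be its projection onto the orthogonal complement of $u_{io}$. We write $U_{i,T}$ and $V_{i,T}$ for the matrices with columns $u_{ik}$ and $v_{ik}$, $k\in T$. In place of the rank of a matrix $X$ we use
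\[
R_t(X)=\sum_j\frac{t\,\sigma_j(X)^2}{1+t\,\sigma_j(X)^2},
\]
which roughly counts the singular values above $t^{-1/2}$.

\begin{lemma}\label{lem:soft}
Under the assumptions of Theorem~\ref{thm:cond}, $\|U_i\|^2\le2s$ for all $i$. Moreover, with $t_0=s^{40/\eps}$ and $t_1=8Kt_0/\gamma^2$, every $T\subseteq\Omega$ satisfies
\begin{align}
\sum_iR_{t_0}(V_{i,T})&\ge(2+\eps/2)|T|-s,\label{eq:large}\\
\sum_iR_{t_1}(V_{i,T})&\ge(1+\eps/12)|T|.\label{eq:small}
\end{align}
\end{lemma}

The second step turns these bounds for sets of classes into bounds for individual classes. Consider the polynomial
\begin{equation}\label{eq:F}
F(z)=\prod_{i=1}^s\det\Big(I+\sum_{k\in\Omega}z_k\,v_{ik}v_{ik}^T\Big).
\end{equation}
For a nonzero polynomial $g$ with nonnegative coefficients and a positive vector $w$, define the \emph{load} of variable $k$ as
\[
L_k(g,w)=\frac{w_k\,\partial_kg(w)}{g(w)}.
\]
For $g=F$, this is the sum over the classifiers of the ridge leverage scores of class $k$, when the classes are weighted by $w$.

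\begin{lemma}\label{lem:weights}
Under the assumptions of Theorem~\ref{thm:cond}, there are weights $1\le w_k\le(K/\gamma)^{Cs/\eps^3}$ and a set $E\subseteq\Omega$ with $|E|<4s/\eps$, such that
\begin{equation}\label{eq:loads}
L_k(F,w)\ge1\ \text{ for }k\in E,\qquad L_k(F,w)\ge2\ \text{ for }k\in\Omega\setminus E .
\end{equation}
\end{lemma}

The third step is our quantitative matroid partition theorem. It applies to arbitrary vectors.

\begin{lemma}\label{lem:partition}
Let $v_{ik}$, $1\le i\le s$, $k\in\Omega$, be any real vectors, and define $F$ by Eq.~\eqref{eq:F}. Suppose that Eq.~\eqref{eq:loads} holds for some positive $w$ and some $E\subseteq\Omega$. Then $\Omega$ has a partition into possibly empty sets $S_1,\ldots,S_s$, such that the Gram matrices $G_i=V_{i,S_i}^TV_{i,S_i}$ are invertible and
\[
\sum_{i=1}^s\tr G_i^{-1}\le s\,e^{|E|+1}\sum_{k\in\Omega}w_k .
\]
\end{lemma}

A direct use of Gurvits's inequality would lose a factor $e$ for each class, and so give a bound exponential in $K$. The key observation is that a class with load at least two can be eliminated at no cost. Only the classes in $E$ contribute to the exponential factor, and their number is bounded independently of $K$.

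\subsection{A spectral algorithm}\label{sec:alg}

Divide the classifiers into three groups $\cA,\cB,\cC$, and regard $P$ as a three-way tensor. If the first two groups satisfy Theorem~\ref{thm:cond}, then $P$ can be decomposed by the simultaneous diagonalization method of \citet{LRA}. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Estimating the confusion matrices from three groups of classifiers}\label{alg}
\begin{algorithmic}[1]
\State Compute the empirical law $\hat P$ of the predictions, as a three-way tensor indexed by the outputs of $\cA$, $\cB$ and $\cC$.
\State Decompose $\hat P$ into $K$ rank-one terms by simultaneous diagonalization.
\State Replace negative entries by zero, and call the resulting terms $\hat P_1,\ldots,\hat P_K$.
\State Let $\hat p_k$ be the total mass of $\hat P_k$, and let $\hat\psi^i_k$ be the $i$-th marginal of $\hat P_k/\hat p_k$.
\end{algorithmic}
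\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $0<\eps,\xi\le1$. Suppose that $N_k(\cA)\ge2+\eps$ and $N_k(\cB)\ge2+\eps$ for every class $k$, and that for all $k\ne l$ some $i\in\cC$ has $\|\psi^i_k-\psi^i_l\|_1\ge\gamma$. Given
\[
n\ge(K/\gamma)^{Cm^2/\eps^3}\,(p_{\min}\,\xi)^{-C}
\]
instances, Algorithm~\ref{alg} runs in time polynomial in $n$. With probability at least $4/5$, after a relabeling of the classes,
\begin{equation}\label{eq:err}
|\hat p_k-p_k|\le\xi\quad\text{and}\quad\|\hat\psi^i_k-\psi^i_k\|_1\le\xi\qquad\text{for all }i,k .
\end{equation}
\end{theorem}

When the classifiers share a lower bound on their accuracy, only the sizes of the groups matter. This gives our answer to question (ii).

\begin{corollary}\label{cor}
Fix $a\in(0,1]$. Suppose that $m\ge2\lfloor2/a\rfloor+3$, and that each classifier separates every class and has accuracy at least $a$ on it. Then estimates satisfying Eq.~\eqref{eq:err} with probability at least $3/4$ can be computed with time and sample size polynomial in $K$, $m$, $1/\gamma$, $1/p_{\min}$ and $1/\xi$.
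\end{corollary}

For $a=1/(r+1)$ the corollary asks for $4r+7$ classifiers, whereas by Theorem~\ref{thm:lower} no amount of data suffices with $4r-2$. The degree of the polynomial depends on $a$. In Appendix~\ref{app:lower} we show that for any estimator it must grow at least linearly in $1/a$.

\subsection{Unsupervised ensemble learning}\label{sec:ensemble}

To predict labels, the recovered classes must be named. For this we add assumption (iii): every relabeling lowers the total accuracy. That is, for each permutation $\pi$ other than the identity,
\[
\sum_{i,k}\psi^i_{\pi(k),k}\le\sum_{i,k}\psi^i_{kk}-\gamma .
\]
This holds, in particular, if every classifier satisfies one of the conditions in Eq.~\eqref{eq:btr}. Under Eq.~\eqref{eq:err}, each of these sums is estimated to within $mK\xi$. Hence for $\xi<\gamma/(2mK)$, a maximum weight matching between labels and recovered classes finds the correct names. We then predict
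\[
\hat y(x)=\argmax_k\ \hat p_k\prod_{i=1}^m\hat\psi^i_{f_i(x),k}.
\]
The excess error of a plug-in rule is at most the $\ell_1$ distance between the estimated and the true joint law of the label and the predictions. By Eq.~\eqref{eq:err}, this distance is at most $(K+m)\xi$. Thus the error of $\hat y$ is within $(K+m)\xi$ of that of the best possible combination of the classifiers.

\section{Summary and Discussion}

For accurate classifiers, neither invertibility nor a number of classifiers growing with $K$ is needed to estimate confusion matrices without labels. Four correct votes determine the model, and fewer may not. Any fixed number above four, split evenly between two groups and supplemented by one separating classifier, makes the problem polynomial in $K$ for a fixed number of classifiers.

Several questions remain. Our algorithm needs the two groups, and we do not know whether $N_k\ge4+\eps$ alone allows efficient estimation when each classifier specializes in different classes. We have also not closed the gap between $4r-1$ and $4r+7$. Finally, our exponents are large, so the guarantees are theoretical. It would be useful to know whether the power of $K$ can be made independent of the accuracy.

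\appendix

\section{Accuracy and Rank}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Write $d=d_i(S)$, and let $B$ be the principal submatrix of $\psi^i$ on $S$. It is nonnegative, its column sums are at most one, and its rank is at most $d$.

(a) The matrix $B$ has at most $d$ nonzero eigenvalues, each of modulus at most one. Hence $\tr B\le d$. If $a_{ik}=0$ for all $k\in S$, the second claim is trivial. Otherwise the columns indexed by $S$ include two distinct probability vectors. Then $d\ge2$, and $d-1\ge d/2\ge\frac12\sum_{k\in S}a_{ik}$.

(b) Again $d\ge2$. If $r=1$, then $B$ is strictly diagonally dominant by columns, so $d=|S|$, and indeed $3(|S|-1)\ge2|S|-1$. Assume from now on that $r\ge2$.

If $d=2$, the columns indexed by $S$ lie on a segment whose endpoints are two of them. For each $k\in S$, the $k$-th entry of one of these endpoints exceeds $1/(r+1)$. A probability vector has at most $r$ such entries. Thus $|S|\le2r$, as required.

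If $d\ge3$, part (a) gives $|S|\le d(r+1)-1$. The claim then follows whenever
\[
(4r-1)(d-1)\ge2d(r+1)-3,\qquad\text{that is,}\qquad d(2r-3)\ge4r-4 .
\]
This holds for $r\ge3$, and for $r=2$ with $d\ge4$. For $r=2$ and $d=3$ we have $|S|\le8$, and the claim holds if $|S|\le7$. It remains to exclude an $8\times8$ matrix $B$ of rank at most three with diagonal entries above $1/3$.

Let $\mathcal N$ be the left null space of such a matrix. Call $\omega\in\mathbb R^8$ admissible if $\omega\ge0$ and $\omega-\mathbf 1\in\mathcal N$. Then $\omega_kB_{kk}\le(\omega^TB)_k=(\mathbf 1^TB)_k\le1$, so all entries of an admissible vector are below $3$. We claim that two patterns are impossible for an admissible $\omega$.

\emph{Pattern 1: three entries equal $2$, and a fourth is at least $1$.} Some nonzero $x\in\mathcal N$ is supported on these four coordinates. If $\|x\|_\infty$ is attained on one of the first three, scale $x$ so that this entry is $1$. Otherwise scale it so that the fourth entry is $2$. In both cases $\omega+x$ is admissible and has an entry at least $3$, a contradiction.

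\emph{Pattern 2: two entries equal $2$, and three others are at least $1$.} The vectors in $\mathcal N$ supported on these five coordinates form a space of dimension at least two. If a nonzero such $x$ attains $\|x\|_\infty$ on one of the first two coordinates, scale that entry to $1$ and conclude as before. Otherwise, the projection of this space onto the last three coordinates preserves $\|\cdot\|_\infty$, so its image contains a plane. Every plane through the origin in $\mathbb R^3$ contains a vector with largest entry $2$ and smallest entry at least $-1$. Indeed, either it contains a nonzero nonnegative vector, or it has a positive normal $(b_1,b_2,b_3)$. In the latter case, if $b_1$ is the smallest entry, take $(2,-b,-b)$ with $b=2b_1/(b_2+b_3)$. The corresponding $x$ has $\|x\|_\infty=2$. So again $\omega+x$ is admissible and has an entry at least $3$.

Now let $c$ be a vertex of the polytope $\mathcal N\cap[-1,1]^8$. As $\dim\mathcal N\ge5$, at least five entries of $c$ are $\pm1$. Changing its sign if needed, we may fix three entries equal to $1$. If one of the other five is nonnegative, then $\mathbf 1+c$ has Pattern 1. If all five are negative, then two of them equal $-1$, and $\mathbf 1-c$ has Pattern 2.
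\end{proof}

\section{Ambiguity with Fewer Classifiers}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We realize the classical ambiguity of binomial mixtures \citep{Teicher} with accurate classifiers. It suffices to treat $K=2r$, since we can add to both models further classes on which all classifiers are always right.

For small $\delta>0$ and $k=1,\ldots,r$, put $\alpha_k=c-k^2\delta^2$ and $\beta_k=2k\delta$, where $c=1/r-O(\delta)$ is chosen so that $\sum_k(\alpha_k+\beta_k)=1$. For $t\in[0,1]$, define a probability vector $q(t)\in\mathbb R^{2r}$ by
\[
q_k(t)=(1-t)\alpha_k+t\beta_k,\qquad q_{2r+1-k}(t)=q_k(1-t),\qquad k=1,\ldots,r .
\]
With $u=t/(1-t)$, for $k\le r$ we have
\[
q_k(t)=(1-t)\big(c+u^2-(u-k\delta)^2\big).
\]
For $k\le r$, let $\tau_{2k-1}$ and $\tau_{2k}$ be the values of $t$ at which $u=k\delta$ and $u=(k+\frac14)\delta$. Let $\tau_{4r+1-j}=1-\tau_j$ for $j\le2r$. For small $\delta$, we have $\tau_1<\cdots<\tau_{4r}$. For each $k\le2r$, the unique largest entry of both $q(\tau_{2k-1})$ and $q(\tau_{2k})$ is the $k$-th, and it exceeds $1/r-\theta$. These two entries differ, since $\alpha_j\neq\beta_j$ for all $j$.

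The divided difference weights $\omega_j=\prod_{j'\ne j}(\tau_j-\tau_{j'})^{-1}$ alternate in sign. They satisfy $\sum_j\omega_jh(\tau_j)=0$ for every polynomial $h$ of degree at most $4r-2$. Taking $h=1$, and then the entries of $q(t)^{\otimes m}$, gives
\[
\sum_k|\omega_{2k-1}|=\sum_k|\omega_{2k}|,\qquad
\sum_k|\omega_{2k-1}|\,q(\tau_{2k-1})^{\otimes m}=\sum_k|\omega_{2k}|\,q(\tau_{2k})^{\otimes m}.
\]
After normalization, the two sides are the required models. They are not relabelings of each other, because the $4r$ vectors $q(\tau_j)$ are distinct.
\end{proof}

\paragraph{Dependence of the sample size on the accuracy.}
Fix $r$ and any $m$, and let $K=2r$. Apply the same construction to $\tau_1,\ldots,\tau_{2r}$ only. Give the resulting $r$ classes total probability $1/2$ in each model, and let the classes $k>r$ have columns $q(\tau_{2k})$ and probabilities $1/(2r)$ in both. As $\delta\to0$, the ratios $\tau_j/\delta$, $j\le 2r$, have distinct limits. So the class probabilities stay bounded below, each model has separation $\gamma$ of order $\delta$, and the two models differ by order $\delta$ under every relabeling. The new weights annihilate polynomials of degree at most $2r-2$, so Taylor expansion at $t=0$ shows that the two laws are $O(\delta^{2r-1})$ apart in $\ell_1$. Hence estimation to within a small multiple of $\gamma$ requires at least order $\gamma^{-(2r-1)}$ instances.

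\section{Rescaling and Weighting the Classes}

\begin{proof}[Proof of Lemma \ref{lem:soft}]
By Eq.~\eqref{eq:U}, $\mu_k\ge1$, $\sum_k\mu_k=2K$ and $M\mu=2(\mu-\mathbf 1)$. Hence $\psi^i\mu\le2s\mu$ entrywise. By the Cauchy--Schwarz inequality,
\[
\|U_ix\|^2\le\sum_l\frac1{\mu_l}\Big(\sum_k\psi^i_{lk}\mu_k\Big)\Big(\sum_k\psi^i_{lk}x_k^2\Big)\le2s\|x\|^2 .
\]

The two inequalities are trivial for empty $T$. Let $T$ be nonempty, and set $S=T\cup\{o\}$ and $\delta=\eps/8$. Let $t\ge t_0$. The principal submatrix $B$ of $U_i$ on $S$ is similar to that of $\psi^i$. Its eigenvalues therefore satisfy $|\lambda_j|\le1$ and $\sum_j|\lambda_j|\ge\sum_{k\in S}a_{ik}$. For $x\in(0,1]$ we have $1+tx^2\ge(tx^2)^x$, so
\[
\log(1+tx^2)\ge x\log(t/s^2)+2x\log(sx)\ge x\log(t/s^2)-1/s .
\]
The resulting bound also holds at $x=0$. Weyl's majorant theorem \citep[Theorem II.3.6]{Bhatia} states that $\sum_j\varphi(|\lambda_j|)\le\sum_j\varphi(\sigma_j(B))$ whenever $\varphi(e^y)$ is convex and increasing in $y$. Taking $\varphi(x)=\log(1+tx^2)$ gives
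\[
\sum_j\log\big(1+t\sigma_j(B)^2\big)\ge\log(t/s^2)\sum_{k\in S}a_{ik}-|S|/s .
\]
For $0\le y\le2st$ we have $y/(1+y)\ge\log(1+y)/\kappa$, where $\kappa=1+\log(1+2st)$. Since $s\ge3$, we have $\log t\le\kappa\le\log t+3\log s$. Since $\log t\ge(5/\delta)\log s$, it follows that $\log(t/s^2)/\kappa\ge1-\delta$ and $1/\kappa\le\delta$. Finally, the singular values of $U_{i,S}$ dominate those of its submatrix $B$. Hence
\[
R_t(U_{i,S})\ge(1-\delta)\sum_{k\in S}a_{ik}-\delta|S|/s=:b_i .
\]
By assumption,
\begin{equation}\label{eq:bsum}
\sum_ib_i\ge\big((1-\delta)(2+\eps)-\delta\big)|S|\ge(2+\eps/2)|T| .
\end{equation}

Projecting away from $u_{io}$ subtracts a positive semidefinite matrix of rank one from the Gram matrix of $U_{i,S}$. It also turns column $o$ into zero. By eigenvalue interlacing,
\begin{equation}\label{eq:interlace}
R_t(V_{i,T})\ge R_t(U_{i,S})-1\ge b_i-1 .
\end{equation}
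Summing over $i$ proves Eq.~\eqref{eq:large}.

For Eq.~\eqref{eq: small} we take $t=t_1$, and suppose first that $b_i>0$. Then $f_i$ separates some class in $S$, so $\|\psi^i_k-\psi^i_o\|_1\ge\gamma$ for some $k\in T$. For every real $c$,
\begin{equation}\label{eq:sep}
\|\psi^i_k-c\,\psi^i_o\|_1\ge\max\{|1-c|,\ \gamma-|1-c|\}\ge\gamma/2 .
\end{equation}
Also $\|D^{-1/2}x\|^2\ge\|x\|_1^2/(2K)$ for all $x$, and $\mu_k\ge1$. Thus $\|v_{ik}\|^2\ge\gamma^2/(8K)$, and
\[
R_{t_1}(V_{i,T})\ge\frac{t_0}{1+t_0}\ge1-\delta .
\]
Together with Eq.~\eqref{eq:interlace}, this yields
\[
b_i\le R_{t_1}(V_{i,T})+1\le\frac{2}{1-\delta}\,R_{t_1}(V_{i,T}).
\]
The resulting bound on $b_i$ is trivial when $b_i\le0$. Summing over $i$ and using Eq.~\eqref{eq:bsum},
\[
\sum_iR_{t_1}(V_{i,T})\ge(1-\eps/8)(1+\eps/4)|T|\ge(1+\eps/12)|T| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
For a positive vector $w$, write $L_k=L_k(F,w)$ and $H(h)=\{k\in\Omega:w_k>h\}$. We first show that for all $h,t\ge1$,
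\begin{equation}\label{eq:level}
\sum_{k\in H(h)}L_k\ge\sum_iR_t\big(V_{i,H(4sth)}\big).
\end{equation}
Let
\[
X_i=\sum_{k\in H(h)}w_kv_{ik}v_{ik}^T,\qquad Y_i=I+\sum_{k\in\Omega\setminus H(h)}w_kv_{ik}v_{ik}^T .
\]
The left side of Eq.~\eqref{eq:level} equals $\sum_i\tr[X_i(X_i+Y_i)^{-1}]$. By Lemma~\ref{lem:soft}, $Y_i\preceq(1+2sh)I\preceq4shI$, so the $i$-th term is at least $\tr[X_i(X_i+4shI)^{-1}]$. This expression is increasing in the eigenvalues of $X_i$. As $X_i\succeq4sth\,V_{i,T}V_{i,T}^T$ for $T=H(4sth)$, Eq.~\eqref{eq:level} follows.

Put $\rho_0=4st_0$ and $\rho_1=4st_1$, and let
\[
J_0=\Big\lceil\frac{\log K}{\log(1+\eps/8)}\Big\rceil,\quad
J_1=\Big\lceil\frac{\log(4s/\eps)}{\log(1+\eps/12)}\Big\rceil,\quad
W_0=2\rho_0^{J_0},\quad W_1=2W_0\rho_1^{J_1}.
\]
Choose $w$ to minimize
\[
\frac{F(w)}{\prod_{k\in\Omega}w_k\min\{w_k,W_0\}}\qquad\text{over }[1,W_1]^\Omega .
\]
One-sided derivatives in $\log w_k$ at the minimizer give
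\begin{equation}\label{eq:kkt}
\begin{aligned}
w_k<W_0&\ \Rightarrow\ L_k\ge2,\qquad& w_k>1&\ \Rightarrow\ L_k\le2,\\
w_k<W_1&\ \Rightarrow\ L_k\ge1,& w_k>W_0&\ \Rightarrow\ L_k\le1 .
\end{aligned}
\end{equation}
Let $E=\{k:w_k\ge W_0\}$. It suffices to show that $|E|<4s/\eps$, that all $w_k<W_1$, and that $W_1$ obeys the stated bound.

By Eqs.~\eqref{eq:level}, \eqref{eq:kkt} and \eqref{eq:large}, for $h\ge1$,
\[
2|H(h)|\ge(2+\eps/2)|H(\rho_0h)|-s .
\]
So $|H(\rho_0h)|\ge4s/\eps$ implies $|H(h)|\ge(1+\eps/8)|H(\rho_0h)|$. If $|E|\ge4s/\eps$, we could apply this $J_0$ times, starting from $H(\rho_0^{J_0})\supseteq E$. This would give $|H(1)|\ge K>|\Omega|$, which is impossible.

Next, by Eqs.~\eqref{eq:level}, \eqref{eq:kkt} and \eqref{eq:small}, for $h\ge W_0$,
\[
|H(h)|\ge(1+\eps/12)|H(\rho_1h)| .
\]
If some $w_k=W_1$, then $J_1$ applications would give $|E|\ge|H(W_0)|\ge4s/\eps$, again a contradiction.

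Finally, $J_0=O(\eps^{-1}\log K)$ and $J_1=O(\eps^{-2}\log s)$. Also $\log\rho_0=O(\eps^{-1}\log s)$ and $\log\rho_1=O(\eps^{-1}\log s+\log(K/\gamma))$. Since $K/\gamma\ge2$ and $\log^2s\le s$, we obtain $\log W_1\le Cs\eps^{-3}\log(K/\gamma)$.
\end{proof}

\section{A Well-Conditioned Partition}

A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We use the following standard properties \citep{Wagner}. If the $A_k$ are positive semidefinite, then $\det(I+\sum_kz_kA_k)$ is stable. Products of stable polynomials are stable. Differentiating a stable polynomial, or fixing one of its variables at a real value, gives a stable polynomial or zero.

The next lemma shows that a variable of load at least two can be eliminated without lowering any other load.

\begin{lemma}\label{lem:step}
Let $g$ be stable with nonnegative coefficients and $g(0)>0$. Let $w$ be positive and $j\ne k$.
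\begin{enumerate}
\item[(a)] $\partial_j\partial_k\log g(w)\le0$.
\item[(b)] If $L_k(g,w)\ge2$, then $\tilde g=\partial_kg|_{z_k=0}$ is nonzero and $L_j(\tilde g,w)\ge L_j(g,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all variables other than $z_k=z$ at their values in $w$. Denote the restrictions of $g$ and of $\partial_jg/g$ by $q(z)$ and $Q(z)$. The polynomial $q$ has only real negative roots, so
\[
q(z)=q(0)\prod_\alpha(1+\lambda_\alpha z),\qquad\lambda_\alpha>0 .
\]
Let $\operatorname{Im}z>0$. Then $q(z)\ne0$, and by stability the roots $x_\beta$ of $g$ in the variable $z_j$ satisfy $\operatorname{Im}x_\beta\le0$. Hence $Q(z)=\sum_\beta(w_j-x_\beta)^{-1}$ has $\operatorname{Im}Q(z)\le0$. A real rational function with this property has only simple poles, with positive residues. Moreover $Q$ is bounded at infinity, because $g$ has nonnegative coefficients. Therefore
\[
Q(z)=c+\sum_\alpha\frac{\nu_\alpha}{1+\lambda_\alpha z},\qquad\nu_\alpha\ge0 .
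\]
In particular $Q'(w_k)\le0$, which is (a).

For (b), let $\Lambda=\sum_\alpha\lambda_\alpha=q'(0)/q(0)$. We are given that
\[
L_k(g,w)=\sum_\alpha\frac{\lambda_\alpha w_k}{1+\lambda_\alpha w_k}\ge2 .
\]
So $\Lambda>0$ and $\tilde g\ne0$. Each summand is less than one, so after deleting any single summand the sum still exceeds one. It follows that $w_k(\Lambda-\lambda_\alpha)\ge1$ for every $\alpha$, or equivalently
\[
1-\frac{\lambda_\alpha}{\Lambda}\ge\frac1{1+\lambda_\alpha w_k}.
\]
Consequently,
\[
\frac{\partial_j\tilde g(w)}{\tilde g(w)}=\frac{(qQ)'(0)}{q'(0)}
=c+\sum_\alpha\nu_\alpha\Big(1-\frac{\lambda_\alpha}\Lambda\Big)\ge Q(w_k).
\]
Multiplying by $w_j$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
For $T\subseteq\Omega$, let $Z(T)$ be the coefficient of the monomial $z_T=\prod_{k\in T}z_k$ in $F$. The $i$-th factor of $F$ equals $\sum_Sz_S\det(V_{i,S}^TV_{i,S})$, with the empty determinant equal to one. Hence
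\begin{equation}\label{eq:Z}
Z(T)=\sum_{S_1\sqcup\cdots\sqcup S_s=T}\ \prod_{i=1}^s\det\big(V_{i,S_i}^TV_{i,S_i}\big).
\end{equation}
We shall prove that
\begin{equation}\label{eq:ratio}
Z(\Omega)>0,\qquad Z(\Omega\setminus\{j\})\le e^{|E|+1}\,w_j\,Z(\Omega)\quad\text{for all }j\in\Omega .
\end{equation}

The polynomial $F$ is stable and has nonnegative coefficients. If a monomial has a positive coefficient, then so do all its divisors, since subsets of linearly independent sets are independent. The operation $g\mapsto\partial_kg|_{z_k=0}$ preserves all these properties unless its result is zero. In particular, a nonzero result has a positive constant term.

Fix $j$ and let $E'=E\cup\{j\}$. Apply this operation to the variables outside $E'$, one at a time. By Lemma~\ref{lem:step}(b), the loads of the remaining variables never decrease, so the lemma applies at every step. We end with a stable polynomial $g$ in the variables of $E'$, with $g(0)>0$ and $L_k(g,w)\ge1$ for all $k\in E'$. Its coefficients at $z_{E'}$ and $z_{E'\setminus\{j\}}$ are $Z(\Omega)$ and $Z(\Omega\setminus\{j\})$.

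Let $\Phi(z)=g(z)/z_{E'}$. The inequality of \citet{Gurvits} gives
\begin{equation}\label{eq:gurvits}
Z(\Omega)\ge e^{-|E'|}\inf_{z>0}\Phi(z).
\end{equation}
For completeness, we recall its proof. A univariate restriction $q(z)=q(0)\prod_\alpha(1+\lambda_\alpha z)$ is at most $q(0)e^{\Lambda z}$ for $z>0$, so $q'(0)\ge e^{-1}\inf_{z>0}q(z)/z$. Applying this to each variable in turn yields Eq.~\eqref{eq:gurvits}.

Next we show that the infimum may be restricted to $z\le w$. Let $\wedge$ and $\vee$ denote the entrywise minimum and maximum. By Lemma~\ref{lem:step}(a), $\log\Phi$ is submodular, so
\[
\Phi(z)\Phi(w)\ge\Phi(z\wedge w)\Phi(z\vee w).
\]
Also, $\log\Phi$ is convex in $(\log z_k)_k$, and its partial derivatives at $w$ are $L_k(g,w)-1\ge0$. Hence $\Phi(z\vee w)\ge\Phi(w)$, and so $\Phi(z)\ge\Phi(z\wedge w)$.

For $z\le w$, keeping a single term of $g$ shows both that $\Phi(z)\ge g(0)/w_{E'}>0$ and that $\Phi(z)\ge Z(\Omega\setminus\{j\})/w_j$. With Eq.~\eqref{eq:gurvits}, this proves Eq.~\eqref{eq:ratio}.

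Finally, draw a partition of $\Omega$ with probability proportional to its term in Eq.~\eqref{eq:Z}. Its Gram matrices are invertible. If $j\in S_i$, then by Cramer's rule
\[
(G_i^{-1})_{jj}=\frac{\det\big(V_{i,S_i\setminus\{j\}}^TV_{i,S_i\setminus\{j\}}\big)}{\det G_i}.
\]
Each partition of $\Omega\setminus\{j\}$ arises from $s$ partitions of $\Omega$. So the expectation of this diagonal entry is at most $sZ(\Omega\setminus\{j\})/Z(\Omega)\le se^{|E|+1}w_j$. Summing over $j$, the claimed bound holds in expectation, and hence for some partition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
By Lemmas~\ref{lem:weights} and \ref{lem:partition}, there is a partition of $\Omega$ with $\|G_i^{-1}\|\le\Gamma$ for all $i$, where $\Gamma=(K/\gamma)^{Cs/\eps^3}$. Let $y_i=u_{io}/\|u_{io}\|^2$. Since $\|u_{io}\|^2\ge1/(2K)$, we have $\|y_i\|\le\sqrt{2K}$. Define
\[
x_i=y_i-V_{i,S_i}G_i^{-1}U_{i,S_i}^Ty_i,\qquad \phi_i=\sqrt{\mu_o}\,D^{-1/2}x_i ,
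\]
with $x_i=y_i$ if $S_i$ is empty. The columns of $V_{i,S_i}$ are orthogonal to $u_{io}$, and $U_{i,S_i}^TV_{i,S_i}=G_i$. Hence $\langle x_i,u_{io}\rangle=1$ and $U_{i,S_i}^Tx_i=0$, so $\phi_i$ satisfies Eq.~\eqref{eq:dual}. Moreover $\|V_{i,S_i}G_i^{-1}\|\le\sqrt\Gamma$, which gives
\[
\|\phi_i\|\le2K\big(1+\sqrt{2s\Gamma}\big).
\]
The vector $\phi_1\otimes\cdots\otimes\phi_s$ has inner product one with column $o$ of $\Psi_\cA$, and zero with all the other columns. Repeating the construction for every class $o$ yields a left inverse of $\Psi_\cA$, with norm at most
\[
\sqrt K\,\Big(2K\big(1+\sqrt{2s\Gamma}\big)\Big)^s\le(K/\gamma)^{Cs^2/\eps^3}.\qedhere
\]
\end{proof}

\section{Analysis of the Estimator}

We use the known stability of simultaneous diagonalization \citep{BCMV,GVX}, in the following form.

\begin{fact}\label{fact:tensor}
Let $T=\sum_{k=1}^Kx_k\otimes y_k\otimes z_k$, where all vectors have dimension at most $d$ and norm at most one. Suppose that the matrices $[x_1,\ldots,x_K]$, $[y_1,\ldots,y_K]$ and $[z_k,z_l]$, $k\ne l$, have full column rank and smallest singular value at least $\sigma$. There is a polynomial $Q$ and a randomized algorithm with the following property. For $\eta\in(0,1)$, given a tensor within $1/Q(d,1/\sigma,1/\eta)$ of $T$ in every entry, it runs in time $Q(d,1/\sigma,1/\eta)$. With probability at least $9/10$, it returns the $K$ terms of $T$, in some order, each with Frobenius error at most $\eta$.
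\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $x_k$, $y_k$ and $z_k/p_k$ be the columns of $\Psi_\cA$, $\Psi_\cB$ and $\Psi_\cC$, and let $d=K^m$. Theorem~\ref{thm:cond} bounds the smallest singular values of the first two matrices. Any two columns of $\Psi_\cC$ are at least $\gamma$ apart in $\ell_1$, since this holds for one of their marginals. As in Eq.~\eqref{eq:sep}, it follows that
\[
\|bz_k+b'z_l\|_1\ge\tfrac12\,p_{\min}\gamma\max\{|b|,|b'|\}
\]
for all real $b,b'$. Thus $\sigma_2([z_k,z_l])\ge p_{\min}\gamma/(3\sqrt d)$, and Fact~\ref{fact:tensor} applies with $\sigma=p_{\min}(\gamma/K)^{Cm^2/\eps^3}$.

Take $\eta=p_{\min}\xi/(2d)$. By Hoeffding's inequality and a union bound over the $d$ entries, for the stated $n$ the tensor $\hat P$ has the required accuracy with probability at least $9/10$. When the decomposition also succeeds, each term of Eq.~\eqref{eq:P} is recovered with $\ell_1$ error at most $p_{\min}\xi/2$. Replacing negative entries by zero and taking marginals do not increase this error. Normalizing the $k$-th term multiplies it by at most $2/p_k$. This proves Eq.~\eqref{eq:err}.
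\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $s=\lfloor2/a\rfloor+1$ and $\eps=sa-2\in(0,1]$. Apply Theorem~\ref{thm:alg} to any $2s+1$ of the classifiers, divided into groups of sizes $s$, $s$ and $1$. The exponent then depends only on $a$. In particular, we can estimate the matrix $\Psi_\cA\diag(p)$ to any inverse-polynomial accuracy at polynomial cost.

For each remaining classifier $f_i$, the joint probability table of the outputs of $\cA$ and of $f_i$ equals $\Psi_\cA\diag(p)(\psi^i)^T$. By Hoeffding's inequality, polynomially many instances estimate all these tables to any inverse-polynomial accuracy, with probability at least $19/20$. By Theorem~\ref{thm:cond}, the smallest singular value of $\Psi_\cA\diag(p)$ is inverse-polynomial. Hence least squares, followed by Euclidean projection of each column onto the probability simplex, recovers every $\psi^i$ to the required accuracy.
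\end{proof}

\end{document}
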